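# A Simplex Algorithm Whose Number of Steps on Gaussian Problems Is Quadratic in Every Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler and Megiddo proved that the lexicographic self-dual simplex method solves a random linear program of order $m\times n$ in $O(d^2)$ steps on the average, where $d=\min(m,n)$. They also raised the question of how the number of steps is distributed. We study the number $T$ of visited bases when all $m+n$ inequalities and the objective have independent standard normal coefficients. The probability that $T$ exceeds $td^2$ is at most $\exp(-(\ln t)^{3-o(1)})$ as $t\to\infty$, uniformly in $m$ and $n$. For every fixed $r$, the $r$th moment of $T$ has order exactly $d^{2r}$. The exponent 3 is best possible: when $m=n$ and $0<\alpha<1/2$ is fixed, at least $2^{\alpha n}$ bases are visited with probability $\exp(-\Theta(n^3))$. A weaker estimate, which still makes every fixed moment polynomial, is proved in two other settings. One is a tableau with independent symmetric entries of bounded density and exponential tails. The other is the shadow, on a fixed plane, of a polyhedron $\{x:a_l\cdot x\le1\}$ whose normals have been perturbed by Gaussian noise.

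*Key Words and Phrases:* Higher moments, large deviations, lexicographic pivoting, probabilistic analysis of algorithms, simplex algorithms

## 1. Introduction

The probabilistic theory of the simplex method is largely a theory of expected values. After the work of Borgwardt [6] and Smale [15], a quadratic bound was found by Adler and Megiddo [2], by Todd [18], and by Adler, Karp, and Shamir [1]. It concerns the problem

$$\text{maximize } c^Tx\quad\text{subject to } Ax\le b,\quad x\ge0\qquad(A\in R^{m\times n}),$$

solved by Dantzig's self-dual method [9] with a lexicographic starting point. If the data are nondegenerate and the directions of the inequalities are random, the expected number of steps is $O(d^2)$, where $d=\min(m,n)$. A matching lower bound for independent, identically distributed symmetric entries is given in [2]. The smoothed analysis of Spielman and Teng [16] and its refinements [3, 8, 10] also bound expected values.

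By Markov's inequality, a run $t$ times longer than the average has probability at most $1/t$. This is compatible with an exponential variance, and with exponential running time on a set of probability $2^{-O(n)}$. Adler and Megiddo [2, Section 1] anticipated that a study of the distribution would give more.

The distributional results known to us concern problems with very many constraints. Küfer [11] estimates the variance in Borgwardt's model for fixed dimension, as the number of constraints tends to infinity. Bonnet et al. [5] obtain concentration of shadow sizes when that number is exponential in the dimension. Higher moments have been studied for interior-point methods through condition numbers [7]. For the self-dual and shadow-vertex methods with comparable dimensions, we know of no earlier polynomial bound even on the variance.

Let $T$ be the number of bases visited by the algorithm of [2]. Our main results concern the *Gaussian model*, in which all $m+n$ inequalities and the objective have independent standard normal coefficients. We prove that, for an absolute constant $C$ and all $m$ and $n$,

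$$\Pr(T>td^2)\le C\exp\left(-\frac{(\ln t)^3}{C(\ln\ln t)^2}\right)\qquad(t\ge16).\tag{1}$$

Moreover, for every $r\ge1$,

$$C^{-r}d^{2r}\le E\,T^r\le C_r\,d^{2r},\tag{2}$$

where $C_r$ depends only on $r$. In the other direction,

$$\Pr(T\ge t)\ge\exp(-C(\ln t)^3)\qquad(2\le t\le2^{d/2-2}).\tag{3}$$

Thus the tail is $\exp(-(\ln t)^{3-o(1)})$ throughout the range $d^3\le t\le 2^{d/2-2}$. For exponentially long runs on square problems we remove the iterated logarithm. If $m=n$ and $0<\alpha<1/2$ is fixed, then

$$\Pr(T\ge2^{\alpha n})=\exp(-\Theta(n^3)).\tag{4}$$

Markov's inequality gives only an exponent linear in $n$ here.

We also treat tableaus with independent symmetric entries of bounded density and exponential tails, which covers Smale's model, and the smoothed shadow size for a fixed plane and unit right-hand sides. In these two settings we prove that every fixed moment is polynomial, but we do not determine its order.

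The idea is as follows. The path of the algorithm consists of arcs of convex polygons. If a polygon has many vertices, then many of them nearly touch the supporting lines at other vertices. By complementary slackness, the corresponding primal or dual solutions have many very small positive entries. One solution with $k$ entries of size $2^{-k}$ has probability about $2^{-k^2}$. We show that a long path needs about $k$ such solutions that are linearly independent in a quantitative sense. This accounts for the third power.

The use of sign changes and of critical indices comes from [2]. The division of the path into parametric stages is known from [1, 12]. The balance between lengths and angles behind Lemma 5, and the use of products of slacks and multipliers to separate vertices, occur in the estimates of expected values in [3, 10].

Sections 2 and 3 describe the models and the algorithm. Section 4 reduces the problem to counting objects that we call flags, and Section 5 contains the deterministic counting lemmas. The two weaker estimates are proved in Section 6, the bounds (1) and (2) in Section 7, and (3) and (4) in Section 8.

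Throughout, $C$ denotes a positive absolute constant whose value may change from one occurrence to the next. Norms are Euclidean or operator norms unless stated otherwise.

## 2. The Probabilistic Models

Introduce a homogenizing variable $x_0$, and put

$$w_0=c_0x_0+c^Tx,\qquad w_i=b_ix_0-(Ax)_i\quad(i=1,\dots,m).$$

The number $c_0$ plays no part in the algorithm. The problem is to maximize $w_0$ subject to $x_0=1$ and the nonnegativity of $x_1,\dots,x_n,w_1,\dots,w_m$. The *tableau* is the matrix that expresses $w_0,\dots,w_m$ in terms of $x_0,\dots,x_n$.

In the *Gaussian model*, $x_0,\dots,x_n,w_0,\dots,w_m$ are independent standard Gaussian linear forms on $R^{n+1}$. A rotation makes $x_0$ a multiple of a coordinate. So this is the usual random problem with $n$ free variables, $m+n$ inequalities, and independent standard normal data, up to a positive factor on the right-hand side. Such a factor does not affect the lexicographic method. The first $n$ inequalities determine the initial basis.

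In the *independent model*, the entries of the tableau are independent and symmetric about zero. They have densities bounded by a number $\phi\ge1$, and each exceeds $t$ in absolute value with probability at most $2e^{-t}$. They need not be identically distributed. Standard normal entries give Smale's spherically symmetric model, up to immaterial scalings.

In both models the distribution is unchanged when the sign of any form is reversed. Also, with probability one, any $n+1$ of the forms are linearly independent. We call this property *genericity* and assume it throughout. Both models therefore satisfy the assumptions of the upper bound in [2].

## 3. The Algorithm

Let $\gamma_j=\epsilon^{j-1}$ and $\beta_i=\epsilon^{n+i-1}$. The algorithm follows the optimal basis of

$$\text{maximize }(c-\lambda\gamma)^Tx\quad\text{subject to }Ax\le b+\lambda\beta,\quad x\ge0$$

as $\lambda$ decreases from infinity. It stops at $\lambda=0$, or earlier if optimal solutions cease to exist.

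A *basis* is a pair $(R,S)$ of equally large sets of rows and columns. Its nonbasic forms are $w_l$ for $l\in R$ and $x_l$ for $l\in\{1,\dots,n\}\setminus S$. A basis is *visited* if, for all sufficiently small $\epsilon>0$, it is optimal for some $\lambda\ge0$. Let $T$ be the number of visited bases. Dantzig's implementation performs $T-1$ pivots, and the count of complementary pivots used in [2] is about twice as large.

**LEMMA 1.** *Let $(R,S)$ be a nonempty basis, $i=\min R$, $j=\min S$, and $\mu>0$. Consider the problem of minimizing $x_j$ in the nonnegative variables $x_j,\dots,x_n$, subject to rows $i,\dots,m$, with $b_i$ replaced by $b_i+\mu$. If $(R,S)$ satisfies all the primal and dual feasibility inequalities of this problem strictly, then it is visited.*

**PROOF.** Take $\lambda=\mu/\beta_i$ and let $\epsilon\to0$. The right-hand sides after row $i$ tend to their original values, and those before it tend to $+\infty$. Divide the costs by $\lambda\gamma_j$. Those after column $j$ tend to $0$, that of column $j$ tends to $-1$, and those before it tend to $-\infty$. The basic solution and the scaled multipliers do not involve the earlier rows or columns, so they converge to those of the stated problem. Hence all the optimality conditions hold for small $\epsilon$. □

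## 4. Flags

Let $W\subset R^3\times R^N$ be a subspace of dimension $p$, and let $q=N+3-p$. Assume $p,q\ge2$. We call the first three coordinates *special* and the others *ordinary*. Suppose that a nonzero vector of $W$ has at most $p-1$ zero entries. Then a nonzero vector of $W^\perp$ has at most $q-1$. Write vectors of $W$ as $(u,y)$ and vectors of $W^\perp$ as $(-v,s)$, so that

$$y\cdot s=u\cdot v.\tag{5}$$

Partition the ordinary coordinates into a set $P$ of size $q-2$, a set $Z$ of size $p-2$, and a single element $o$. Up to sign, there is one unit vector $(u,y)\in W$ with $y$ supported on $P$, and one unit vector $(-v,s)\in W^\perp$ with $s$ supported on $Z$. The supports are exactly $P$ and $Z$. The partition is a *flag* if the signs can be chosen so that $y\ge0$ and $s\ge0$, and we then fix such a choice. Let $L(W)$ be the number of flags.

Geometrically, the projection of $\{(u,y)\in W:y\ge0\}$ on $R^3$ is typically a cone over a polygon, and a flag corresponds to a vertex with an incident edge.

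For $0\le i<m$ and $1\le j\le n$, let $W_{ij}$ consist of the vectors

$$(x_0,x_j,w_i;\ x_{j+1},\dots,x_n,w_{i+1},\dots,w_m)$$

that arise when $x_1=\dots=x_{j-1}=0$. Here

$$N=m+n-i-j,\qquad |Z|=n-j,\qquad |P|=m-i-1.$$

By genericity, $W_{ij}$ satisfies the assumption on zero entries.

**LEMMA 2.** *There is a set $\mathcal I$ of pairs $(i,j)$, depending on the data and containing at most two pairs for each value of $N$, such that*

$$T\le2+\sum_{(i,j)\in\mathcal I}L(W_{ij}).$$

**PROOF.** Let $(R,S)$ be a nonempty visited basis, $i=\min R$, and $j=\min S$. For each small $\epsilon$, choose a $\lambda$ at which the basis is optimal. Pass to a sequence $\epsilon\to0$ along which $\lambda\gamma_j$ has a limit in $[0,\infty]$. We work on the subspace $x_1=\dots=x_{j-1}=0$.

*Case 1: the limit is infinite.* Let $Z$ consist of the $n-j$ nonbasic forms among $x_{j+1},\dots,x_n,w_{i+1},\dots,w_m$. Divide the costs by $\lambda\gamma_j$. In the limit, dual feasibility gives an identity

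$$x_j=\alpha x_0+\pi w_i+\sum_{z\in Z}s_z z\tag{6}$$

with $\pi,s_z\ge0$. These coefficients are positive by genericity. If $i=m$, then (6) says that $A_{mj}<0<A_{ml}$ for all $l>j$. This accounts for at most one basis, so assume $i<m$.

Take the basic solution, with $x_0=1$, and divide it by $1+\lambda\beta_i$. Before the division, $w_l=-\lambda\beta_l$ for $l\in R$ and $w_l\ge-\lambda\beta_l$ for the other rows. A subsequence therefore converges to a nonzero vector of $W_{ij}$ that vanishes on $Z$, has nonnegative ordinary coordinates, and satisfies $x_0,x_j\ge0\ge w_i$.

The vectors of $W_{ij}$ that vanish on $Z$ form a plane. Nonnegativity of the other ordinary coordinates defines a closed cone in this plane, which is neither $\{0\}$ nor the whole plane. At a nonzero boundary point of the cone, one more ordinary coordinate $o$ vanishes. Together with (6), this gives a flag of $W_{ij}$. The triple $(i,j,Z)$ determines the basis.

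At the limiting vector, $\alpha x_0=x_j-\pi w_i\ge0$. Equality would give that vector $p$ zeros, so $x_0>0$ and $\alpha>0$. Hence rows $i+1,\dots,m$ have a nonnegative solution that uses only columns $j,\dots,n$. On the other hand, by (6), rows $i,\dots,m$ have no nonnegative solution that uses only columns $j+1,\dots,n$. If two pairs with $i<i'$ and $j>j'$ arose in this case, the first statement for $(i,j)$ would contradict the second for $(i',j')$. So each value of $i+j$ occurs for at most one pair.

*Case 2: the limit is a finite number $\nu$.* Now $\lambda\beta\to0$, so the basis is feasible for the original right-hand side. Its solution is a vector of $W_{0j}$ whose ordinary part is nonnegative and is supported on the set $P$ of the $m-1$ basic ordinary coordinates.

In the limit the basis is dual feasible for the objective $w_0-\nu x_j$. This gives a nonzero vector of $W_{0j}^\perp$ whose ordinary part is nonnegative and vanishes on $P$. The same argument about a planar cone, now in $W_{0j}^\perp$, yields a flag with this set $P$. The pair $(j,P)$ determines the basis. Finally, there is at most one pair $(0,j)$ for each $N$. □

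The next lemma is the averaging argument of [2] in the form that we need.

**LEMMA 3.** *In either model, a given partition for $W_{ij}$ is a flag with probability at most $2^{3-N}$, with equality if $P$ and $Z$ are nonempty. This event is independent of every event that is invariant under sign changes of the ordinary forms. Moreover, $\sum_{i,j}E\,L(W_{ij})\le Cd^2$, and for $N_0\ge8d$ the terms with $N\ge N_0$ contribute at most $Ce^{-N_0/C}$.*

**PROOF.** Fix the data and apply all $2^N$ sign changes. The partition is a flag when $y$ has one sign on $P$ and $s$ has one sign on $Z$. The fraction of sign changes for which this happens is $\min(1,2^{1-|P|})\min(1,2^{1-|Z|})$, whatever the data. This proves the first two assertions.

For a given $N$, each value of $|Z|$ occurs for at most one pair $(i,j)$, which has $N\binom{N-1}{|Z|}$ partitions. If $d=n$, then always $|Z|<d$; if $d=m$, then always $|P|<d$. The contribution of $N$ is thus at most $4N\Pr(\mathrm{Bin}(N-1,\frac12)<d)$. The remaining assertions follow from the Chernoff bound. □

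The lower bound of [2] is stated for independent entries of the tableau, so we supply its counterpart for the Gaussian model.

**LEMMA 4.** *In the Gaussian model, $E\,T\ge d^2/C$.*

**PROOF.** Consider a flag of $W_{ij}$ with $i\ge1$ and with $P$ and $Z$ nonempty. Since $u\cdot v=0$, the pair $(u,v)$ has 48 possible sign patterns. Permutations and sign changes of the special coordinates, together with the simultaneous sign change of all coordinates in $Z$, act transitively on these patterns. They preserve both the distribution and the property of being a flag. The patterns are therefore equally likely.

Suppose that $u$ has signs $(+,+,-)$ and $v$ has signs $(-,+,-)$. Then (5) gives (6) with $\pi,s_z>0$. Move $(u,y)$ slightly, keeping it zero on $Z$, so that coordinate $o$ becomes positive, and scale it so that $x_0=1$. Lemma 1 applies with $\mu=-w_i$. The visited basis so obtained determines $(i,j,Z)$. At most two flags share this triple, because the planar cone has two boundary rays.

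For $3\le N<d$, every value $1\le|Z|\le N-2$ occurs with $i\ge1$. Hence

$$E\,T\ge\frac1{96}\sum_{N=3}^{d-1}N(2^{N-1}-2)2^{3-N}.$$

Together with $T\ge1$, this proves the lemma. □

## 5. Three Counting Lemmas

Nothing in this section is random. A *family* is a set $F$ of distinct partitions $f=(P_f,Z_f,o_f)$ of $\{1,\dots,N\}$, together with the following data. Each member has nonnegative vectors $y_f,s_f$ with supports exactly $P_f,Z_f$, and vectors $u_f,v_f\in R^3$, such that

$$y_f\cdot s_g=u_f\cdot v_g\qquad(f,g\in F).$$

The flags of a subspace form a family. The pairs $(u_f,y_f)$ and $(v_f,s_f)$ may be multiplied by arbitrary positive numbers.

**LEMMA 5.** *For $0<\theta\le1$, a family can be divided into at most $C/\theta$ classes so that $y_f\cdot s_g\le\theta^2\|u_f\|\|v_g\|$ whenever $f$ and $g$ are in the same class.*

**PROOF.** Put the members with $u_f=0$ in one class and the remaining members with $v_f=0$ in another. Normalize the other $u_f$ and $v_f$ to unit length. Divide these members into at most $C$ parts, in each of which the $u_f$ are within $1/10$ of one another, and so are the $v_f$.

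Note that $u_f\cdot v_f=0$. In a given part, choose orthonormal coordinates in which one member has $u=(1,0,0)$ and $v=(0,0,1)$. Multiplying by factors at least one, we may write $u_f=(1,a_f,*)$ and $v_f=(*,-b_f,1)$, with $|a_f|,|b_f|\le1$. Then

$$u_f\cdot v_g+u_g\cdot v_f=-(u_f-u_g)\cdot(v_f-v_g)=(a_f-a_g)(b_f-b_g)\le\tfrac14(a_f+b_f-a_g-b_g)^2.$$

Both terms on the left are nonnegative. It suffices to divide the range of $a_f+b_f$ into intervals of length $\theta$. □

Write $B(N,r)=\sum_{l\le r}\binom Nl\le(N+1)^r$. Let $\tau_h(y)$ be the $h$th smallest positive entry of $y$, or $\infty$ if there are fewer than $h$ positive entries. At most $h-1$ positive entries lie below $\tau_h$, so

$$|P_f\cap Z_g|\ge2h\quad\text{implies}\quad y_f\cdot s_g\ge\tau_h(y_f)\tau_h(s_g).\tag{7}$$

**LEMMA 6.** *Let $\Lambda\ge1$. Suppose that $y_f\cdot s_g\le\Lambda^2$ and $\tau_h(y_f),\tau_h(s_f)\ge1$ for all $f,g\in F$. Then $|F|\le C\Lambda N\,B(N,2h)^2$.*

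**PROOF.** Among the $u_f$ choose a basis of their span with maximum volume. Replace each $u_f$ by its coordinates in this basis, and each $v_g$ by its inner products with the basis vectors, padding with zeros if necessary. The products $u_f\cdot v_g$ are unchanged. By Cramer's rule $\|u_f\|\le\sqrt3$, and by hypothesis $\|v_g\|\le\sqrt3\Lambda^2$.

Apply Lemma 5 with $\theta=1/(2\Lambda)$. Within a class $y_f\cdot s_g<1$, so $|P_f\cap Z_g|<2h$ by (7). Fix a member $f$ of the class. Any member $g$ is determined by $o_g$, the sets $P_f\cap Z_g$ and $P_g\cap Z_f$, and the part of $g$ that contains $o_f$. □

The following lemma is the main deterministic step. Solutions with very small entries are harmless as long as they all lie close to one subspace of low dimension. The entries may occur on any number of different scales.

**LEMMA 7.** *Let $\Gamma\ge1$. Suppose that there are subspaces $U,U'\subset R^N$ of dimension at most $h$ such that*

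$$\operatorname{dist}(y_f,U)\le\Gamma\tau_h(y_f),\qquad\operatorname{dist}(s_f,U')\le\Gamma\tau_h(s_f)\qquad(f\in F).$$

*Then $|F|\le C\Gamma N^2B(N,2h)^4$.*

**PROOF.** At most $2N\,B(N,h)$ members have $|P_f|<h$ or $|Z_f|<h$. Scale the others so that $\tau_h(y_f)=\tau_h(s_f)=1$. Choose $y'_f\in U$ and $s'_f\in U'$ within distance $\Gamma$ of $y_f$ and $s_f$. Define the *type* of $f$ as the pair of sets

$$\{l:(y'_f)_l>\Gamma\},\qquad\{l:(s'_f)_l>\Gamma\}.$$

Shrinking $y'_f$ slightly leaves the first set unchanged and places $y'_f$ in an open cell of the arrangement of the hyperplanes $y_l=\Gamma$ in $U$. There are at most $B(N,h)$ such cells. The same holds for the second set, so there are at most $B(N,h)^2$ types.

Consider the members of one type. On the first set every $y_f$ is positive, so every $s_f$ vanishes. On the second set every $y_f$ vanishes. All entries outside the two sets are at most $2\Gamma$. Hence $y_f\cdot s_g\le4\Gamma^2N$ for members of the same type, and Lemma 6 applies. □

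We shall also use the following consequence of Cramer's rule, obtained by choosing a minor of largest absolute value.

(∗) Every $k$-dimensional subspace of a coordinate space has a basis matrix that contains the identity of order $k$ and has all entries in $[-1,1]$.

## 6. Polynomial Moments for Independent and Smoothed Data

The results of this section need only Lemma 6.

**THEOREM 8.** *In the independent model, let $Q=(m+n)\phi$. For all integers $k,r\ge1$,*

$$\Pr(T>Q^{Ck})\le Q^{-k^2}\qquad\text{and}\qquad E\,T^r\le Q^{Cr^2}.$$

**PROOF.** Let $\rho=Q^{C_1k}$, and let $\mathcal E$ be the event that the Frobenius norm of the tableau is at most $\rho$. For a suitable absolute constant $C_1$, this event fails with probability at most $Q^{-k^2}/2$. Let $\eta=\rho^{-C_2}$, with $C_2$ large. Call a partition *thin* if one of its two unit vectors has $k$ nonzero ordinary entries of absolute value less than $\eta$. We claim that a given partition satisfies

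$$\Pr(\text{thin and }\mathcal E)\le(\rho^C\eta)^k,\tag{8}$$

with $C$ independent of $C_2$.

Up to the order of the coordinates, $W_{ij}=\{(\xi,X\xi)\}$ for a submatrix $X$ of the tableau. The space $W_{ij}^\perp$ has the same form with $-X^T$, so it suffices to treat the vector in $W_{ij}$. There are at most $N^k$ choices for its small entries. Together with its zeros, they mark $p-1+k$ coordinates. Let $I$ be the set of unmarked coordinates of $\xi$, and $Y$ the set of marked rows of $X$. Then $|Y|=|I|+k-1$.

On $\mathcal E$ we have $\|\xi\|\ge1/(2\rho)$. It follows that $\|\xi_I\|\ge1/(4\rho)$ and $\|X_{YI}\xi_I\|\le2\rho\sqrt N\eta$. So some column of $X_{YI}$ is within $\rho^C\eta$ of the span of the others. This span is independent of that column and has codimension at least $k$. Apply (∗) to a $k$-dimensional subspace orthogonal to the span. Given the other entries of the column, each of $k$ specified entries is then confined to an interval of length $\rho^C\eta$. The bound on the densities gives (8).

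The event in (8) is invariant under sign changes. By Lemma 3, the probability that $\mathcal E$ holds and some $W_{ij}$ has a thin flag is at most $Cd^2(\rho^C\eta)^k\le Q^{-k^2}/2$. If there is no thin flag, divide the unit vectors by $\eta$ and apply Lemma 6 with $h=k$ and $\Lambda=1/\eta$. Lemma 2 then gives $T\le Q^{Ck}$. Finally,

$$E\,T^r\le\sum_{k\ge0}Q^{C(k+1)r-k^2}\le Q^{Cr^2}.\qquad\square$$

We turn to the smoothed model. Let $N>p\ge3$. Let $a_1,\dots,a_N\in R^p$ be independent Gaussian vectors with means of norm at most one and covariance $\sigma^2I$, where $0<\sigma\le1$. Fix a two-dimensional linear subspace $H$, and let $L$ be the number of vertices of the polygon $\operatorname{conv}(a_1,\dots,a_N)\cap H$. This number bounds the number of steps of the shadow-vertex method on $\{x:a_l\cdot x\le1\text{ for all }l\}$ between two objectives in $H$. Dadush and Huiberts [8] prove that

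$$E\,L=O\big(p^2\sigma^{-2}\sqrt{\ln N}+p^{5/2}(1+\sigma^{-1})(\ln N)^{3/2}\big).\tag{9}$$

**THEOREM 9.** *Under these assumptions, let $Q=N/\sigma$. For all integers $k,r\ge1$, we have $\Pr(L>Q^{Ck})\le Q^{-k^2}$ and $E\,L^r\le Q^{Cr^2}$.*

**PROOF.** Almost surely, each vertex $z$ of the polygon lies in the relative interior of a face $\operatorname{conv}(a_l:l\in Z)$ with $|Z|=p-1$. This face lies in two facets, each with an index set $Z\cup\{o\}$. For such a facet, let $s$ be the vector of barycentric coordinates of $z$, and let $y_l=t-\theta\cdot a_l$ be the distance of $a_l$ from the hyperplane of the facet. Then $y_f\cdot s_g=t_f-\theta_f\cdot z_g$ with $z_g\in H$. We thus have a family $F$ with $2L$ members.

Choose $\rho$ and $\eta$ as in Theorem 8, with $\mathcal E$ now the event that all $\|a_l\|\le\rho$. On $\mathcal E$ we have $y_f\cdot s_g\le2\rho$. Call a member thin if $y$ or $s$ has $k$ positive entries below $\eta$. It is enough to show that the expected number of thin members, counted on $\mathcal E$, is at most $(\rho^C\eta)^kE|F|$. The theorem then follows as before from (9) and Lemma 6. Fix a partition $(P,Z,o)$, and put $\ell=8p\rho^2/\sigma^2$.

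For $y$, condition on the points in $Z\cup\{o\}$, which we may assume have norm at most $\rho$. Condition also on membership in $F$ and on the side of the hyperplane that contains the other points. The $y_l$, $l\in P$, are then independent normal variables conditioned to be positive. Their log-densities have slope at most $\ell$ in absolute value on $[0,1]$. So each is less than $\eta$ with probability at most $3\ell\eta$, and some $k$ of them are with probability at most $(3N\ell\eta)^k$.

For $s$, condition on the points outside $Z$, on the affine hull of the points in $Z$, and on the differences $b_l$ between these points and their centroid. This determines whether $Z\cup\{o\}$ spans a facet. It also determines the point $z$ at which the affine hull meets $H$. Only the case $\|z\|\le\rho$, $\|b_l\|\le2\rho$ matters.

Before the conditioning, the centroid is Gaussian with covariance $\sigma^2I/(p-1)$ and is independent of the $b_l$. It equals $z-\sum s_lb_l$. Hence $s$ has a conditional density on the hyperplane $\sum s_l=1$ whose logarithm is $\ell$-Lipschitz, in the 1-norm, on the simplex $s\ge0$. The remaining condition for membership in $F$ is that $s$ lie in this simplex.

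Consider the part of the simplex in which $k$ specified coordinates are less than $\eta$ and another specified coordinate is at least $1/p$. Transfer from the latter to each of the former a multiple of $\eta$ not exceeding $1/(N\ell)$. This produces at least $(N\ell\eta)^{-k}$ disjoint translates inside the simplex, and the density changes by a factor of at most $e^2$. Summing over the choices of coordinates bounds the conditional probability of $k$ small entries by $e^2p(N^2\ell\eta)^k$. □

## 7. The Upper Bound in the Gaussian Model

The proof of Theorem 8 loses a factor $N^{O(k)}$ and uses only one nearly degenerate solution. We now remove both losses. We first show that nearby flags can differ only in a set of coordinates whose size does not depend on $N$. We then verify the hypothesis of Lemma 7 on that set.

In the Gaussian model each $W_{ij}$ has the form

$$W=\{(\Pi\xi,G\xi):\xi\in R^p\},$$

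where $\Pi$ has three rows, $G$ has $N$ rows $G_l$, and all entries are independent standard normal. In particular, $W$ and $W^\perp$ are uniformly distributed subspaces. If $p=2$ or $q=2$, there are only $N$ partitions. Until Theorem 15 we assume $p,q\ge3$, so that $p,q\le N$.

Let $k$ be a sufficiently large integer. We allow two choices of a parameter $\eta$:

$$\eta=k^{-k},\qquad\text{or}\qquad\eta=2^{-k}\ \text{ provided that }N\le k^{3/2}.$$

Put $K=k^{10}$, $\delta=\eta^2$, and $D=\min(N,3k^2)$. With either choice, any fixed power of $K$ is less than $1/\eta$ for large $k$, and

$$K^D\le\eta^{-30k}.\tag{10}$$

In Lemmas 10–13 we fix a partition $f=(P,Z,o)$ and *condition on its being a flag*. An event is *negligible* if its conditional probability is at most $C\eta^{k^2}$. A probability of at most $Ce^{-k^4/C}$ is certainly negligible. We use the standard tail bounds for norms of Gaussian vectors and matrices, and the estimate $\Pr(\chi_r\le t)\le t^r$, where $\chi_r$ is the norm of a standard Gaussian vector in $R^r$.

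Let $M$ be the $(p+1)\times p$ matrix formed by $\Pi$ and the rows $G_Z$. Its range is $\nu^\perp$, where $\nu=(-v,s_Z)$, and $M^{-1}$ denotes its inverse on this range. Let $\xi_0$ be the unit vector that is mapped to a positive multiple of $(u,y)$, and put $a_l=G_l\xi_0$ for $l\in P$.

**LEMMA 10.** *The conditional distribution has the following properties.*

(a) *The row $G_o$ is standard Gaussian and independent of $M$. Given $M$, $G_o$, and $\xi_0$, the $a_l$ are absolute values of independent standard normal variables. The components of the rows $G_l$, $l\in P$, orthogonal to $\xi_0$ are independent standard Gaussian vectors, independent of the $a_l$.*

(b) *Up to the signs of their entries, $\nu$ and $(u,y_P)$ are each uniformly distributed on their unit spheres.*

(c) *Given $\nu$, fix a subspace $E\subset\nu^\perp$ of dimension $r$. The singular values of $M$ on $M^{-1}E$ are distributed as those of an $(r+1)\times r$ standard Gaussian matrix. For fixed $z\in\nu^\perp\setminus E$, the distance from $M^{-1}z$ to $M^{-1}E$ is distributed as $\operatorname{dist}(z,E)/\chi_{r+2}$.*

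**PROOF.** Up to sign, $\nu$ is determined by $M$, and $\xi_0$ by $G_Z$ and $G_o$. The conditioning requires that $\nu_Z$ have one sign and that $G_P\xi_0$ have one sign. The second event has constant probability given $M$ and $G_o$. This proves (a). Part (b) holds without conditioning by rotational invariance, and Lemma 3 shows that the conditioning does not affect it.

By invariance under left rotations, given $\nu$, the operator $MM^T$ on $\nu^\perp$ is a standard Wishart matrix of order $p$ with $p+1$ degrees of freedom. For such a matrix, the inverse of an $r\times r$ principal block of its inverse is standard Wishart with $r+1$ degrees of freedom [13, Theorem 3.2.11]. Since $\|M^{-1}z\|^2=z^T(MM^T)^{-1}z$, the first assertion of (c) follows.

For the second, apply the same fact to $E+\operatorname{span}(z)$, using an orthonormal basis whose last vector is orthogonal to $E$. The squared distance of the last of several vectors from the span of the others is the reciprocal of the last diagonal entry of their inverse Gram matrix. Here that entry is $\chi_{r+2}^2$. □

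**LEMMA 11.** *Outside a negligible event, $\|u\|\le Kq^{-1/2}$ and $\tau_{k^2}(y)\ge\delta q^{-3/2}$.*

**PROOF.** Up to signs, $(u,y_P)=g/\|g\|$ with $g$ standard Gaussian in $R^{q+1}$. The first assertion is trivial if $q\le K^2$. Otherwise, outside a negligible event, $\|g\|\ge\sqrt q/2$ and the first three entries of $g$ have norm at most $K/2$.

For the second assertion we may assume $\|g\|\le K\sqrt q$. Failure then requires $k^2$ entries of $g_P$ of absolute value less than $\delta K/q$. This has probability at most $(\delta K)^{k^2}\le\eta^{k^2}$. □

Let $J$ consist of $o$, the $K$ elements of $P$ at which $y$ is smallest, and the $K$ elements of $Z$ at which $s$ is smallest. If $P$ or $Z$ has fewer than $K$ elements, we take all of it. Put

$$\Delta=\delta^2N^{-2}(pq)^{-1/2}.$$

**LEMMA 12.** *Outside a negligible event, every unit vector $(u',y')\in W$ with $y'\ge0$ and $y'\cdot s\le\Delta$ is positive on $P\setminus J$.*

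**PROOF.** We may assume $|P|>K$. Number the elements of $P$ by $l=1,2,\dots$ in increasing order of $a_l$, and those of $Z$ by $j=1,2,\dots$ in increasing order of $s_j$. Let $j^*$ be the last element of $Z$, and let $Z'$ be the possibly empty set of $j$ with $k^4<j<j^*$. The space

$$V=\{\xi:G_j\xi=0\text{ for all }j\in Z'\}$$

contains $\xi_0$. Its dimension is at most $k^4+3$, with equality if $Z'$ is nonempty. Let $V'=V\cap\xi_0^\perp$.

For $j\in Z'$, the vector $z_j=e_j-(s_j/s_{j^*})e_{j^*}$ lies in $\nu^\perp$ and has norm at most $\sqrt2$; here $e_j$ is a coordinate vector. Let $t_j$ be the component of $M^{-1}z_j$ orthogonal to $V$. For every $\xi$, the component of $\xi$ orthogonal to $V$ is then $\sum_{j\in Z'}(G_j\xi)t_j$.

Outside a negligible event, the following hold.

1. For $j\in Z'$, we have $s_j\ge jp^{-3/2}/C$ and $\|t_j\|\le\sqrt j$.
2. For $l\le k^5$, we have $a_l\le Ck^5/q$. For $l>K$, we have $a_l\ge l/(Cq)$.
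3. For $l\in P$ and $j\in Z'$, we have $|G_lt_j|\le Klj$.
4. For every unit vector $\zeta\in V'$, we have $\min_{l\le k^5}G_l\zeta\le-1/2$, and $|G_l\zeta|\le l/k^6$ for all $l>K$.
5. The matrix formed by $\Pi$ and $G$ has norm at most $K\sqrt N$.

We verify these in turn. Among at most $p$ independent standard normal variables, some $j$ have absolute value below $2j/(Cp)$ with probability at most $\binom pj(2j/(Cp))^j\le2^{-j}$, if $C$ is large. If $Z'$ is nonempty, then $p>k^4$, and the event $\chi_{p+1}>2\sqrt p$ is negligible. With Lemma 10(b), this gives the bound on $s_j$. By Lemma 10(c), $\Pr(\|t_j\|>\sqrt j)\le(2/j)^{k^4/2}$. Both probabilities are summed over $j>k^4$.

The lower bound in item 2 follows in the same way. The upper bound is the Chernoff bound for a binomial variable with mean at least $2k^5$.

For items 3 and 4, fix $M$, $G_o$, $\xi_0$, and the $a_l$, and use Lemma 10(a). The variable $G_lt_j$ is centered normal with variance at most $j$, so item 3 fails with probability at most $\sum_{l,j}2e^{-K^2l^2j/2}$. Outside a negligible event, the norm of $G_l$ on $V'$ is at most $k^3$ for $l\le k^5$, and at most $l/k^6$ for $l>K$. The unit sphere of $V'$ has a net of mesh $1/(2k^3)$ with at most $(6k^3)^{k^4+2}$ points. At each of them the minimum in item 4 exceeds $-1$ with probability at most $0.85^{k^5}$. This proves item 4. Item 5 is invariant under sign changes, so the usual bound applies by Lemma 3.

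Now let $\xi$ be the unit vector that is mapped to a positive multiple of $(u',y')$. Then $G\xi\ge0$, and items 1 and 5 give

$$\sum_{j\in Z'}j\,G_j\xi\le Cp^{3/2}K\sqrt N\,\Delta\le CK\delta^2/q.$$

Write $\xi=\alpha\xi_0+\zeta+\omega$, with $\zeta\in V'$ and $\omega\perp V$. By items 1 and 3,

$$\|\omega\|\le CK\delta^2/q,\qquad|G_l\omega|\le CK^2\delta^2l/q\le l/(kq).$$

Choose $l\le k^5$ with $G_l\zeta\le-\|\zeta\|/2$. Since $G_l\xi\ge0$ and $|\alpha|\le1$, item 2 gives $\|\zeta\|\le Ck^5/q$. As $q>k^{10}$, it follows that $|\alpha|\ge1/2$. For $l>K$ and large $k$ we therefore have

$$|G_l\xi-\alpha a_l|\le\frac{Cl}{kq}<|\alpha|a_l.$$

Thus $G_l\xi$ is nonzero, and hence positive. □

Call a flag $g$ *near* $f$ if

$$P\setminus J\subset P_g,\qquad Z\setminus J\subset Z_g,\qquad|P\cap Z_g|\le2k^2,\qquad|P_g\cap Z|\le2k^2.$$

**LEMMA 13.** *Let $\Gamma=\eta^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. Outside a negligible event, there is a subspace $U\subset R^J$ of dimension at most $4k$ such that every flag $g$ near $f$ satisfies*

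$$\operatorname{dist}(y_g|_J,U)\le\Gamma\,\tau_{4k}(y_g|_J).$$

**PROOF.** Now let $V=\{\xi:G_j\xi=0\text{ for all }j\in Z\setminus J\}$. Its dimension is $r=|Z\cap J|+2\le K+2$. By Lemma 10, outside a negligible event,

$$\|G_J\xi\|\le K^2\|\xi\|\qquad(\xi\in V).\tag{11}$$

We may also assume that $M$ has fewer than $k$ singular values on $V$ that are at most $\delta$. This is a weak form of an estimate of Szarek [17], and can be seen directly. Suppose that an $(r+1)\times r$ Gaussian matrix has $k$ such singular values. By (∗), some $k$ of its columns are each within $\sqrt r\delta$ of the span of the other $r-k$. The probability of this is at most $r^k(\sqrt r\delta)^{k^2}$, which is negligible.

Let $H$ be the restriction of $G_{Z\cap J}$ to $V$. Let $U_0\subset V$ be spanned by the right singular vectors of $H$ with singular value at most $\delta$, including the kernel. Then $\xi_0\in U_0$. On $U_0\cap\ker\Pi$ the map $M$ has norm at most $\delta$, so $\dim U_0\le k+2$. Let $H^+$ be the pseudoinverse of $H$ with these small singular values discarded. Then $\|H^+\|\le1/\delta$, and $H^+H$ is the orthogonal projection of $V$ along $U_0$. Put $\kappa=K^3/(\delta\Gamma)$.

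We enlarge $U_0$ by one dimension at a time. Suppose that $U_t$ has been constructed, $t<k$. If $U=G_JU_t$ has the required property, we stop. Otherwise choose a flag $g$ near $f$ that violates it, and write

$$y_g=\rho\,G(\xi+\zeta),\qquad\rho>0,\quad\zeta\in U_t,\quad\xi\in V\cap U_t^\perp,\quad\|\xi\|=1.$$

By (11), $\tau_{4k}(y_g|_J)\le K^2\rho/\Gamma$.

The vector $y_g$ has $|Z\cap J|+1$ zeros in $J$. Mark these positions and the positions of its $4k$ smallest positive entries in $J$. Let $I$ be the set of unmarked elements of $Z\cap J$, and $Y$ the set of marked elements of $P\cap J$. Allowing for the possibility that $o$ is marked, and using that $g$ is near $f$, we obtain

$$|I|+4k\le|Y|\le D.\tag{12}$$

The marked part of $G(\xi+\zeta)$ has norm at most $K^3/\Gamma$. In particular, $H(\xi+\zeta)$ is within $K^3/\Gamma$ of the coordinate subspace $R^I$. Apply $H^+$ and then project orthogonally along $U_t$. This shows that $\xi$ is within $\kappa$ of the projection $E_I$ of $H^+R^I$. The subspace $E_I$ is nonzero and has dimension at most $|I|$.

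Fix a $\kappa$-net of the unit sphere of $E_I$, depending only on $E_I$, with at most $(3/\kappa)^{|I|}$ points. One of its points, say $\xi_{t+1}$, is within $3\kappa$ of $\xi$. By (11),

$$\operatorname{dist}(G_Y\xi_{t+1},G_YU_t)\le K^3/\Gamma+3K^2\kappa\le4K^2\kappa.\tag{13}$$

Let $U_{t+1}$ be spanned by $U_t$ and $\xi_{t+1}$.

It remains to bound the probability that the construction makes $k$ steps. Fix $M$, $G_o$, $\xi_0$, and the $a_l$. These determine $J$ and $U_0$. They also determine the tree of all possible sequences of choices $(I,Y,\xi_{t+1})$, with $(I,Y)$ satisfying (12) and $\xi_{t+1}$ in the corresponding net.

Along a fixed branch, $\xi_{t+1}$ is a unit vector orthogonal to $U_t$, which contains $\xi_0$. By Lemma 10(a), $G_Y\xi_{t+1}$ is standard Gaussian given the restriction of $G_P$ to $U_t$. That restriction determines the earlier events (13) on the branch. Since $\dim U_t\le3k$, the space $G_YU_t$ has codimension at least $|I|+k$ in $R^Y$. So (13) has conditional probability at most $(4K^2\kappa)^{|I|+k}$.

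Summing over the choices at one node gives at most

$$\sum_{I,Y}(3/\kappa)^{|I|}(4K^2\kappa)^{|I|+k}\le(K+1)^{2D}(12K^2)^D(4K^2\kappa)^k\le\eta^k,$$

by (10), if $C_0$ is large. Hence the probability that (13) holds along some branch of length $k$ is at most $\eta^{k^2}$. Otherwise the construction stops at some $t<k$ and provides $U$. □

The conclusions of Lemmas 11–13 are properties of $W$ and $f$ alone. Replacing $W$ by $W^\perp$, with the signs of the special coordinates reversed, interchanges $y$ with $s$, $u$ with $v$, $P$ with $Z$, and $p$ with $q$. It leaves $J$, $\Delta$, and nearness unchanged. Call a flag *good* if the three conclusions and their three duals hold for it, and *bad* otherwise. Given that a partition is a flag, it is bad with probability at most $C\eta^{k^2}$.

**LEMMA 14.** *The number of good flags of $W$ is at most $N\eta^{-C}B(\min(N,3K),8k)^4$.*

**PROOF.** Apply Lemma 5 to the good flags, with $\theta=\delta/(2KN)$. There are at most $CKN/\delta$ classes. By Lemma 11 and its dual, any two members of a class satisfy

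$$y_f\cdot s_g\le\theta^2K^2(pq)^{-1/2}=\Delta/4<\delta^2(pq)^{-3/2}\le\tau_{k^2}(y_f)\tau_{k^2}(s_g).$$

Fix one member $f$ of a class, with its set $J$. By (7), Lemma 12, and its dual, all members of the class are near $f$. In particular, their partitions agree outside $J$, and coordinates outside $J$ contribute nothing to the products $y_g\cdot s_{g'}$. Their restrictions to $J$ therefore form a family. By Lemma 13 and its dual, Lemma 7 applies to this family with $h=4k$. The class thus has at most $C\Gamma|J|^2B(|J|,8k)^4$ members, and $|J|\le\min(N,3K)$. □

**THEOREM 15.** *In the Gaussian model, for all $m$, $n$, and all integers $k\ge2$,*

$$\Pr(T>k^{Ck}d^2)\le Ck^{-k^3}.$$

*Consequently, (1) and (2) hold.*

**PROOF.** By adjusting $C$ we may assume that $k$ is large. Take $\eta=k^{-k}$ and $N_0=8d+k^4$. By Lemma 3, the probability that some $W_{ij}$ with $N\ge N_0$ has a flag is at most $Ce^{-k^4/C}$. By the same lemma, the expected total number of bad flags is at most $Cd^2k^{-k^3}$. So there are more than $d^2$ bad flags with probability at most $Ck^{-k^3}$.

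Suppose that neither event occurs. At most $2N_0$ subspaces contribute to the sum in Lemma 2. Those with $p=2$ or $q=2$ have at most $N_0$ flags. By Lemma 14, each of the others has at most $N_0k^{Ck}$ good flags. Hence

$$T\le2+d^2+2N_0^2k^{Ck},$$

which is at most $k^{Ck}d^2$ after enlarging $C$.

For large $t$, the largest $k$ with $k^{Ck}\le t$ has order $\ln t/\ln\ln t$, and this gives (1). The right-hand side of (1) decreases faster than every power of $t$, which gives the upper bound in (2). The lower bound follows from Lemma 4 and Jensen's inequality. □

## 8. The Lower Bound

We place a small hard problem in the last rows and columns. The example uses repeated folding, as in Ben-Tal and Nemirovski [4]; exponential examples for parametric programming go back to Murty [14]. What matters here is that it has $O(k^2)$ coefficients, each of which needs only $O(k)$ correct binary digits.

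**THEOREM 16.** *In the Gaussian model, if $k\ge1$, $m\ge2k+2$, and $n\ge k+2$, then $\Pr(T\ge2^k)\ge2^{-Ck^3}$. In particular, (3) holds.*

**PROOF.** Name the last $k+2$ variables $\omega,z_0,\dots,z_k$, in this order. Suppose first that the last $2k+2$ rows, restricted to these variables, are

$$z_k\ge2^k,\qquad\omega\ge\sum_{r=0}^k2^rz_r,\qquad z_{r-1}\ge\pm(z_r-2^{r-1})\quad(r=1,\dots,k),$$

beginning with $z_k\ge2^k$.

Let $\theta$ be one of the $2^k$ numbers $\frac12,\frac32,\dots,2^k-\frac12$, and relax the first row to $z_k\ge\theta$. Put

$$z_k=\theta,\qquad z_{r-1}=|z_r-2^{r-1}|,\qquad\omega=\sum_r2^rz_r.$$

Each $z_r$ is half an odd integer and lies in $(0,2^r)$. In particular, $z_0=\frac12$. Let $\sigma_r$ be the sign of $z_r-2^{r-1}$.

This point is the basic solution in which all $k+2$ variables are basic and the tight rows are the first two and the rows $z_{r-1}\ge\sigma_r(z_r-2^{r-1})$. The other rows have slacks $2z_{r-1}\ge1$. For the minimization of $\omega$, the multipliers of the tight rows are $2z_k$, $1$, and $2z_{r-1}$, respectively. Indeed, the dual equations are $2z_0=1$ and $2z_r=2^r+2\sigma_rz_{r-1}$. All these multipliers are at least one.

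Lemma 1 shows that the basis is visited. The signs $\sigma_r$ determine $\theta$, so we obtain $2^k$ different bases.

After a reordering, each basis matrix is triangular with diagonal entries $\pm1$, and its inverse has entries of absolute value at most $2^{k+1}$. All the strict inequalities above have margin at least $\frac12$. They therefore persist when the coefficients and right-hand sides are changed by at most $2^{-Ck}$. Divide the rows by $2^k$. We obtain a $(2k+2)\times(k+3)$ matrix $X_0$ with entries in $[-1,1]$, such that $T\ge2^k$ whenever the corresponding block of the tableau is entrywise within $2^{-Ck}$ of $X_0$.

Restrict the forms to the $(k+3)$-dimensional subspace on which the earlier variables $x_1,\dots,x_{n-k-2}$ vanish. The block then equals $G_1G_2^{-1}$, where $G_1$ and $G_2$ are independent standard Gaussian matrices and $G_2$ is square. With probability at least $2^{-Ck^3}$, the matrix $G_2$ is entrywise within $1/(2k+6)$ of the identity. In that case $\|G_2^{-1}\|\le2$, and the entries of $X_0G_2$ lie in $[-2,2]$. It then suffices that each of the $O(k^2)$ entries of $G_1$ be within $2^{-Ck}$ of the corresponding entry of $X_0G_2$, with a larger $C$. This has conditional probability at least $2^{-Ck^3}$.

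To obtain (3), take $k=\lceil\log_2t\rceil$. □

The example also shows why sign invariance alone cannot give our upper bounds. Fix a generic tableau containing such a block, and randomize only the signs. The block is retained with probability at least $2^{-3k-4}$, which is a fixed negative power of $2^k$, up to a constant.

**COROLLARY 17.** *In the Gaussian model with $m=n$, for every fixed $0<\alpha<1/2$, we have $\Pr(T\ge2^{\alpha n})=\exp(-\Theta(n^3))$ as $n\to\infty$. The implied constants depend on $\alpha$.*

**PROOF.** The lower bound is Theorem 16 with $k=\lceil\alpha n\rceil$. For the upper bound, take $k=\lceil\kappa n\rceil$ with a small constant $\kappa>0$. For large $n$ we have $N\le2n\le k^{3/2}$, so we may use $\eta=2^{-k}$ in Section 7. By Lemma 3, a bad flag exists with probability at most $Cn^22^{-k^3}$. If there is none, Lemmas 2 and 14 give

$$T\le Cn^2\,2^{Ck}B(2n,8k)^4\le Cn^2\,2^{Ck}\left(\frac{en}{4k}\right)^{32k}.$$

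This is less than $2^{\alpha n}$ if $\kappa$ is small enough and $n$ is large. □

## 9. Conclusion

In the Gaussian model, the quadratic order found by Adler and Megiddo for the mean holds for every fixed moment. The probability of visiting at least $t$ bases, for $d^3\le t\le2^{d/2-2}$, is $\exp(-(\ln t)^{3-o(1)})$. To this accuracy, a long run is no more likely than the accidental appearance of a worst-case example of order $\ln t$ in a corner of the tableau. The quadratic mean is also not an effect of rare instances: by (2) and the Paley–Zygmund inequality, $T\ge d^2/C$ with probability at least $1/C$.

Three questions remain open. We have not removed the factor $(\ln\ln t)^2$ from (1), except in the range of Corollary 17. We have not shown that $T/E\,T$ tends to one in probability. Finally, we have not proved the sharp estimates of Section 7 for the independent or the smoothed model.
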